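# A short proof of the affinity theorem for *K*-convex mappings in variable ordering settings

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Bouza Allende, Hernández Escobar and Rückmann studied continuously differentiable $K$-convex mappings on $\mathbb{R}^n$, where $K$ has proper cones as values and a closed graph. They showed that such a mapping is affine on any open connected set whose cones meet a fixed cone $K(\bar y)$ only at the origin. We give a short proof that uses one convergent subsequence and no separation theorem. It yields more: if the values of $K$ are closed, convex and pointed cones with no common nonzero vector, then every differentiable $K$-convex mapping on $\mathbb{R}^n$ is affine on the whole space. We also give direct proofs of the same authors' two theorems on the minimal variable $K$-convexification, under their hypotheses.

**KEYWORDS** Vector optimization; variable ordering structure; $K$-convexity; affine mapping; minimal variable $K$-convexification

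**MATHEMATICS SUBJECT CLASSIFICATIONS** 90C29; 26B25

## 1. Introduction

This paper concerns mappings $F$ from a convex set $C\subset\mathbb{R}^n$ to $\mathbb{R}^m$ that are *$K$-convex* on $C$. Here $K$ assigns a closed convex cone $K(x)\subset\mathbb{R}^m$ to each $x\in C$, and the requirement is

$$\lambda F(x)+(1-\lambda)F(y)-F(\lambda x+(1-\lambda)y)\in K(\lambda x+(1-\lambda)y) \tag{1}$$

for $x,y\in C$ and $\lambda\in[0,1]$. The notion is used in the analysis of descent methods for vector optimization with a point-dependent order [1,2]. For the general theory and its applications, see [3].

Bouza Allende, Hernández Escobar and Rückmann [4] found that (1) is very restrictive when $C=\mathbb{R}^n$. Suppose that $F$ is $C^1$ and $K$-convex, and that $K$ has proper values and a closed graph. Their result [4, Theorem 3.2], which we call the *affinity theorem*, says that $F$ is affine on an open connected set $D$ if, for some $\bar y$, one has $K(x)\cap K(\bar y)=\{0\}$ for all $x\in D$.

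The proof in [4] is the only earlier one known to us. It starts from a gradient inclusion quoted from [1,2]. Two applications of a separation theorem for cones show that the functionals separating $K(x)$ from $K(\bar y)$ form a solid cone. By sending a point to infinity along a ray, each of these functionals is shown to annihilate $DF(x)-DF(\bar y)$. A basis of such functionals then gives $DF(x)=DF(\bar y)$.

Our main goal is a simpler proof. We keep the gradient inclusion, which we prove, and the idea of passing to infinity. We follow both ends of a line at once and add the two limiting inclusions, so that the derivative cancels. This removes the separation theorem, the cone of separations and the choice of a basis. For differentiable $F$ and closed, convex, pointed cones, the argument needs only $\bigcap_y K(y)=\{0\}$, and it shows that $F$ is affine on all of $\mathbb{R}^n$.

The tools are standard. Our normalization is the one behind horizon cones [5, Chapter 3]. For cones that depend on $F(x)$, extending a segment past its base point occurs in the proof of [6, Proposition 3.3], and pointedness is applied to two opposite directions in the proof of [6, Proposition 3.6]. For constant $K$, our result reduces to the elementary fact that $\{0\}$-convex mappings are affine [7, Corollary 19].

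The second subject of [4] is the minimal variable $K$-convexification, whose counterpart for constant cones is treated in [7,8]. We also shorten the proofs of the two theorems about it, [4, Theorems 4.1 and 5.1]. None of our proofs relies on a result of [4].

Section 2 fixes the notation and proves the gradient inclusion. Section 3 contains the proof of the affinity theorem. Sections 4 and 5, which are independent of Section 3, treat the convexification, and Section 6 closes with some comments.

## 2. Notations and preliminary results

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $S(0,1)$ for the unit sphere, and $\operatorname{coneco}A$ for the smallest convex cone containing a set $A$. All cones contain the origin.

**Definition 2.1:** A cone $P\subset\mathbb{R}^m$ is *pointed* if $P\cap(-P)=\{0\}$. It is *proper* if it is closed, convex and pointed and has interior points.

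For differentiable $F$, we use the notation of [4] for the Taylor remainder:

$$\widehat F(x,y)=F(x)-F(y)-DF(y)(x-y).$$

The following gradient inclusion is known for $C^1$ mappings when the graph of $K$ is closed [1,2]. The proof below involves only the single cone $K(y)$, so it needs no assumption on the graph.

**Lemma 2.1:** *Let $F\colon\mathbb{R}^n\to\mathbb{R}^m$ be differentiable and $K$-convex on $\mathbb{R}^n$, where the values of $K$ are closed convex cones. Then $\widehat F(x,y)\in K(y)$ for all $x,y\in\mathbb{R}^n$.*

**Proof:** For $\varepsilon>0$, we have

$$y=\frac{\varepsilon}{1+\varepsilon}\,x+\frac{1}{1+\varepsilon}\,\bigl(y-\varepsilon(x-y)\bigr).$$

Apply (1) to this convex combination and multiply by $(1+\varepsilon)/\varepsilon$ to get

$$F(x)-F(y)+\frac{F(y-\varepsilon(x-y))-F(y)}{\varepsilon}\in K(y).$$

As $\varepsilon\to0^+$, the left-hand side tends to $\widehat F(x,y)$, and $K(y)$ is closed. ■

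## 3. The affinity theorem on $\mathbb{R}^n$

We can now prove the main result.

**Theorem 3.1:** *For each $y\in\mathbb{R}^n$, let $K(y)\subset\mathbb{R}^m$ be a closed, convex and pointed cone, and assume that*

$$\bigcap_{y\in\mathbb{R}^n}K(y)=\{0\}. \tag{2}$$

*Then every differentiable mapping $F\colon\mathbb{R}^n\to\mathbb{R}^m$ that is $K$-convex on $\mathbb{R}^n$ is affine.*

**Proof:** Fix $h\in\mathbb{R}^n$. For $k=1,2,\dots$, let $r_k\ge k$ be the norm of the vector $(k,F(kh),F(-kh))\in\mathbb{R}^{1+2m}$. Since the unit sphere is compact, along a subsequence we have

$$\frac{1}{r_k}\bigl(k,F(kh),F(-kh)\bigr)\longrightarrow(\tau,p,q)\neq0.$$

Let $y\in\mathbb{R}^n$ be arbitrary. By Lemma 2.1, the two vectors $\widehat F(\pm kh,y)/r_k$ lie in $K(y)$. Since $r_k\to\infty$, passing to the limit gives

$$p-\tau DF(y)h\in K(y),\qquad q+\tau DF(y)h\in K(y). \tag{3}$$

Adding these inclusions shows that $p+q\in K(y)$ for every $y$, so $p+q=0$ by (2). The two vectors in (3) are therefore opposite, and they vanish because $K(y)$ is pointed. Thus

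$$p=-q=\tau DF(y)h\qquad\text{for all }y\in\mathbb{R}^n.$$

As $(\tau,p,q)\ne0$, this forces $\tau\neq0$. Hence $DF(y)h=p/\tau$ does not depend on $y$. Since $h$ was arbitrary, $DF$ is constant and $F$ is affine. ■

The affinity theorem is a special case.

**Corollary 3.1 ([4, Theorem 3.2]):** *Let $K\colon\mathbb{R}^n\rightrightarrows\mathbb{R}^m$ have proper cones as values and a closed graph, and let $F\in C^1(\mathbb{R}^n,\mathbb{R}^m)$ be $K$-convex on $\mathbb{R}^n$. Suppose that an open connected set $D\subset\mathbb{R}^n$ and a point $\bar y\in\mathbb{R}^n$ satisfy $K(x)\cap K(\bar y)=\{0\}$ for all $x\in D$. Then $F|_D$ is affine.*

**Proof:** If $D$ is empty, there is nothing to prove. Otherwise, the hypothesis at any one point of $D$ implies (2), and Theorem 3.1 applies. ■

**Remark 3.1:** Condition (2) cannot be weakened. If some $v\ne0$ lies in every $K(y)$, take $F(x)=\|x\|^2v$. The left-hand side of (1) equals $\lambda(1-\lambda)\|x-y\|^2v$, so $F$ is $K$-convex but not affine.

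Moreover, (2) can hold when no two values of $K$ are separated by a hyperplane. For instance, let $K$ take exactly three values, the closed sectors in $\mathbb{R}^2$ of opening $150^\circ$ whose axes point at $0^\circ$, $120^\circ$ and $240^\circ$. Their interiors meet pairwise, while only the origin belongs to all three.

The next example shows that neither pointedness nor the assumption on the domain can simply be omitted.

**Example 3.1:**

(i) Let $n=m=1$ and $F(t)=\sin t$. Put $K(t)=[0,\infty)$ at the minimizers of $F$, $K(t)=(-\infty,0]$ at its maximizers, and $K(t)=\mathbb{R}$ elsewhere. Then (1) and (2) hold, but $F$ is not affine.

(ii) Let $C=[-1,1]$ and $F(t)=(t^2,t^3)$, the mapping of [4, Example 5.1]. For $s,t\in C$, the vector $\widehat F(t,s)=(t-s)^2(1,t+2s)$ lies in the proper cone

$$K(s)=\{z\in\mathbb{R}^2:|z_2-2sz_1|\le z_1\}.$$

With $s=\lambda x+(1-\lambda)y$, the left-hand side of (1) equals $\lambda\widehat F(x,s)+(1-\lambda)\widehat F(y,s)$. Hence the nonaffine mapping $F$ is $K$-convex on $C$, although $K(-1)\cap K(1)=\{0\}$.

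## 4. A proper cone containing the minimal variable $K$-convexification

Let $F$ be continuously differentiable on a convex set $C$.

**Definition 4.1 ([4]):** Consider all mappings $K$ on $C$ whose values are closed convex cones and which satisfy $\widehat F(x,y)\in K(y)$ for all $x,y\in C$. Their pointwise intersection $K_F$ is the *minimal variable $K$-convexification* of $F$ on $C$.

The requirements at different points $y$ are independent of one another. Thus $K_F(y)$ is the smallest closed convex cone that contains $\widehat F(x,y)$ for all $x\in C$.

In [4], the next theorem is proved by bounding a quotient of Taylor remainders, with a separate limiting argument near the diagonal $x=y$. We use the same Bishop–Phelps type of cone, but bound the second derivative and integrate, so the diagonal needs no separate treatment.

**Theorem 4.1 ([4, Theorem 4.1]):** *Let $C\subset\mathbb{R}^n$ be compact and convex, and let $F$ be twice continuously differentiable on an open neighbourhood of $C$. Suppose that, for some unit vector $w\in\mathbb{R}^m$, the Hessian of $\langle w,F(\cdot)\rangle$ is positive definite at every point of $C$. Then a single proper cone $\mathcal K$ contains $K_F(y)$ for all $y\in C$.*

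**Proof:** Put $Q(y,u)=\bigl(u^TD^2F_i(y)u\bigr)_{i=1}^m$. On the compact set $C\times S(0,1)$, the mapping $Q$ is continuous and $\langle w,Q\rangle>0$. Hence there is $M>1$ with $\|Q\|\le M\langle w,Q\rangle$ on this set and, by homogeneity, on $C\times\mathbb{R}^n$. Taylor's formula

$$\widehat F(x,y)=\int_0^1(1-s)\,Q\bigl(y+s(x-y),\,x-y\bigr)\,ds$$

and the triangle inequality now show that, for all $x,y\in C$,

$$\widehat F(x,y)\in\mathcal K:=\{z\in\mathbb{R}^m:\|z\|\le M\langle w,z\rangle\}.$$

The cone $\mathcal K$ is closed and convex, so it contains every $K_F(y)$. It is pointed, and $w$ is an interior point because $M>1$. ■

## 5. The case of a plane curve

In this section, we work under the following assumptions.

- $C=[\alpha,\beta]$ with $\alpha<\beta$, and $F=(F_1,F_2)\in C^2([\alpha,\beta],\mathbb{R}^2)$.
- $F_1''>0$ on $C$, and $\rho=F_2''/F_1''$ is nondecreasing on $C$.

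The formula below is obtained in [4] by reparametrizing the two branches of $\widehat F(\cdot,t_0)$ with inverse functions. The inequality behind it belongs to the family of l'Hôpital rules for monotonicity (see, e.g. [9,10]). We derive it directly from Rolle's theorem.

**Theorem 5.1 ([4, Theorem 5.1]):** *Under these assumptions, fix $t_0\in[\alpha,\beta]$. For $\gamma\in\{\alpha,\beta\}$, put $G_\gamma=\widehat F(\gamma,t_0)$ if $\gamma\ne t_0$, and $G_\gamma=F''(t_0)$ if $\gamma=t_0$. Then*

$$K_F(t_0)=\operatorname{coneco}\{G_\alpha,G_\beta\}.$$

**Proof:** Since $F''(t_0)=\lim_{t\to t_0}2\widehat F(t,t_0)/(t-t_0)^2$, both $G_\alpha$ and $G_\beta$ lie in $K_F(t_0)$. This gives the inclusion $\supset$.

From $F_1''>0$ we get $\widehat F_1(t,t_0)>0$ for $t\neq t_0$. Hence $G_\alpha$ and $G_\beta$ are positive multiples of vectors $(1,a)$ and $(1,b)$. These generate a closed cone, so it remains to prove

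$$a\,\widehat F_1(t,t_0)\le\widehat F_2(t,t_0)\le b\,\widehat F_1(t,t_0),\qquad t\in[\alpha,\beta]. \tag{4}$$

Let $R_c(t)=\widehat F_2(t,t_0)-c\,\widehat F_1(t,t_0)$. Then $R_c(t_0)=R_c'(t_0)=0$ and $R_c''=(\rho-c)F_1''$. Thus $R_c$ is concave to the left, and convex to the right, of any zero of $R_c''$.

We have $R_b(\beta)=0$, and $R_b''$ has a zero $\xi\in[t_0,\beta]$. Indeed, if $t_0<\beta$, apply Rolle's theorem twice, and if $t_0=\beta$, note that $b=\rho(\beta)$. On $[\alpha,\xi]$, the concave function $R_b$ lies below its tangent at $t_0$, so $R_b\le0$ there. On $[\xi,\beta]$, it is convex with nonpositive end values, so again $R_b\le0$.

In the same way, $R_a(\alpha)=0$, and $R_a''$ has a zero $\eta\in[\alpha,t_0]$. On $[\eta,\beta]$, the convex function $R_a$ lies above its tangent at $t_0$. On $[\alpha,\eta]$, it is concave with nonnegative end values. Hence $R_a\ge0$ on $[\alpha,\beta]$, and (4) follows. ■

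## 6. Final remarks

The affinity theorem comes down to the two inclusions (3), whose sum does not depend on the base point. Theorem 3.1 and Remark 3.1 also determine exactly when affinity is forced: a variable ordering on $\mathbb{R}^n$ by closed, convex and pointed cones admits a nonaffine differentiable $K$-convex mapping if and only if all its cones share a ray. This gives a geometric interpretation of the affinity theorem, a matter left for future discussion in [4, Section 6]. The proof uses the differentiability of $F$ and the finite dimension of the image space, and we make no claim without these assumptions.
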